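# Negative Weights Are Necessary for Fast Exact Subsampling MCMC in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most exact subsampling methods for Markov chain Monte Carlo (MCMC) keep all weights nonnegative by using strict bounds on the likelihood terms. The block-Poisson method instead lets the bound fail and corrects with negative weights. We prove that negative weights give a polynomial advantage. In Poisson regression with $n$ observations and $p=n^a$ random binary covariates, $1/2<a<1$, a nonnegative exact method must read order $n/\log n$ observations per posterior draw. The bound covers reversible and non-reversible samplers as well as pseudo-marginal schemes. It allows arbitrary precomputed control variates and bounds that take as much memory as a Hessian. With the same memory, a new signed algorithm is exact, has bounded inefficiency, and evaluates $p^{3/2}n^{-1/2}$ likelihood terms per iteration, up to logarithms. Near $p=\sqrt n$ the two costs are $n^{1-o(1)}$ and $n^{1/4+o(1)}$. The threshold $a=1/2$ is sharp, and polynomial gaps also hold for probit and logistic regression.

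**Keywords:** Control variates, Data subsampling, Exact inference, Lower bounds, Sign problem.

## 1. Introduction

Exact subsampling MCMC aims to compute posterior expectations without asymptotic bias while reading few observations per iteration. Firefly Monte Carlo, scalable Metropolis–Hastings and the piecewise deterministic samplers achieve this by bounding the likelihood terms that they do not evaluate. The bounds must hold for every observation, and they become loose as the number of parameters grows.

Quiroz, Tran, Villani, Kohn and Dang (2021) take a different route. Their block-Poisson estimator uses a *soft* lower bound, which holds only with high probability, and the resulting negative estimates are handled by a sign correction. In their experiments this scales better with dimension than the zig-zag sampler. The experiments cannot tell whether the advantage comes from the negative weights, or whether sharper bounds, better control variates or a different nonnegative sampler would remove it.

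We show that the advantage is intrinsic. Our first result is a signed algorithm that produces one effective draw from $O(1+p^{3/2}n^{-1/2}\log^9 n)$ likelihood terms. Our main result is a lower bound for nonnegative exact methods that may begin by computing any summary of the data of a given size, with unlimited computation. For $p=n^a$ and summaries of $O(p^2\log n)$ bits, the numbers of observations read per draw have the following orders.

| Model | Range | Nonnegative, at least | Signed, at most |
|---|---|---|---|
| Poisson | $1/2<a<1$ | $n/\log n$ | $n^{(3a-1)/2}\log^9 n$ |
| Probit | $1/2<a<1$ | $n^{a}/\log n$ | $n^{(3a-1)/2}\log^9 n$ |
| Logistic with offset | $1/2<a<5/9$ | $n^{2-3a}/\log n$ | $n^{(3a-1)/2}\log^9 n$ |

These bounds hold for typical datasets with independent $\pm1$ covariates. They do not depend on outliers or on a poorly conditioned design.

Section 2 discusses related work. Sections 3 and 4 present the estimator and the signed algorithm. Section 5 gives the lower bound and Section 6 concludes. Proofs are in the supplement, whose sections and lemmas carry the prefix S.

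## 2. Previous research

Nonnegative exact methods include those of Maclaurin and Adams (2014), Bardenet et al. (2017), Bouchard-Côté et al. (2018), Bierkens et al. (2019), Cornish et al. (2019) and Zhang et al. (2020). Prado et al. (2024) improve how the required bounds depend on dimension. Lyne et al. (2015) develop the sign correction used by Quiroz et al. (2021), and Fearnhead et al. (2018) examine rare negative weights in continuous time. Chen et al. (2026) clip the factors of a Poisson estimator and obtain very accurate, but inexact, samplers.

Three negative results are close to ours. Jacob and Thiery (2015) prove that no procedure turns arbitrary unbiased log-likelihood estimates into nonnegative unbiased likelihood estimates. Their argument needs unbounded inputs, so it does not apply when strict bounds exist, as they do here. Zhang et al. (2020) bound the batch size of stateless Metropolis–Hastings tests on worst-case energies. Their model excludes pseudo-marginal chains, non-reversible processes and general preprocessing. Johndrow et al. (2020) relate the spectral gap of a subsampling chain to the time it needs to use nearly all the data, and apply this to regression with a fixed dimension and a fixed set of control variates. None of these results separates the cost of signed methods from that of nonnegative ones.

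Our access model is that of systematic data structures (Gál and Miltersen, 2007). The lower bound combines cell sampling, as developed for near-neighbour search by Panigrahy et al. (2010), with the observation of Jacob and Thiery (2015) that nonnegative output cannot be cancelled by other runs. The new step is an inequality that exactness forces on a whole run of a sampler, together with a construction of datasets that violate it and have the same summary.

## 3. The Bernoulli product estimator

### 3.1. The estimator and its control variates

Let the posterior on $\mathbb R^p$ be $\pi(\theta)\propto p_\Theta(\theta)L(\theta)$, where the prior $p_\Theta$ is Gaussian and
$$\log L(\theta)=\sum_{k=1}^n h_k(z_k),\qquad z_k=x_k^\top\theta .$$
Each $h_k$ is concave and three times continuously differentiable. The matrix $X$ has rows $x_k^\top$, and $X_I$ consists of the rows in $I$. Throughout, $n\to\infty$ and $n^{a_0}\le p\le n^{1-a_0}$ for a fixed $a_0>0$.

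We expand around a reference point, which we move to the origin. Let $q$ be the second-order Taylor polynomial of $\log L$, and let $d_k$ be $h_k$ minus its own second-order Taylor polynomial. Let $g$ and $-H$ be the gradient and Hessian of $\log\pi$ at zero. Then $\pi$ is proportional to
$$\gamma(\theta)=\exp\Big(g^\top\theta-\tfrac12\theta^\top H\theta+\sum_k d_k(z_k)\Big).$$
Write $\exp(g^\top\theta-\theta^\top H\theta/2)=Z_q\,\phi(\theta)$, where $\phi$ is a normal density and $Z_q$ is known.

**Definition 1.** Let $u$ contain each index independently with probability $\rho$. The Bernoulli product estimator is
$$\widehat L(\theta,u)=e^{q(\theta)}\prod_{k\in u}\xi_k(z_k),\qquad \xi_k=1+\frac{e^{d_k}-1}{\rho}.$$

It is unbiased because $1-\rho+\rho\xi_k=e^{d_k}$. It is a without-replacement analogue of the block-Poisson estimator with batches of size one. It is also the Firefly factorization with $(1-\rho)e^{h_k-d_k}$ as a lower bound for $e^{h_k}$, except that this bound is allowed to fail.

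### 3.2. The soft bound

Set
$$R=\sqrt{p/n}\,\log n,\qquad b_0=\sqrt{p/n}\,\log^3 n,\qquad j_0=\lfloor p/\log^2n\rfloor,\qquad \lambda=nb_0^3=\frac{p^{3/2}\log^9n}{\sqrt n}.$$

**Assumption 1.** There is a constant $M\ge1$ such that:

1. $|h_k''(0)|\le M$, and $|h_k'''|\le M$ on $[-1,1]$, for all $k$.
2. The eigenvalues of $H$ lie in $[n/M,Mn]$, $\|X^\top X\|\le Mn$ and $|g|\le M\sqrt{np}$.
3. The eigenvalues of $X_IX_I^\top$ lie in $[p/M,Mp]$ whenever $1\le|I|\le j_0$.
4. $\pi(\max_k|z_k|\le b_0/4)\ge1/2$.

Part 4 says that the linear predictors usually stay close to their values at the reference point. Lemma 1 verifies the assumption for the models of Section 5.

Choose $b$ with $b_0\le b\le1/2$ and put $\rho=6Mb^3$, which we require to be at most $1/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Define
$$\tilde d_k(z)=\chi(z/b)\,d_k(z),\qquad \tilde\xi_k=1+(e^{\tilde d_k}-1)/\rho .$$
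Part 1 of Assumption 1 gives
$$\tfrac12\le\tilde\xi_k\le\tfrac32,\qquad |\tilde d_k(z)|\le Cbz^2,\qquad |\tilde d_k'|\le Cb^2,\qquad |\tilde d_k''|\le Cb. \tag{3.1}$$

## 4. The signed Gibbs algorithm

### 4.1. The algorithm

We run a chain on the positive measure
$$\bar\pi(d\theta,u)\propto\phi(\theta)\,\rho^{|u|}(1-\rho)^{n-|u|}\prod_{k\in u}\tilde\xi_k(z_k)\,d\theta ,$$
whose marginal is $\bar\pi(\theta)\propto\phi(\theta)\exp\sum_k\tilde d_k(z_k)$. We then correct by importance weights, as in Vihola et al. (2020), but our weights can be negative.

Given $\theta$, the indices belong to $u$ independently, with probabilities
$$\rho_k=1-(1-\rho)e^{-\tilde d_k(z_k)}\in[\rho/3,2\rho].$$
Given $u$, we update $\theta$ by a kernel $K_u$ that reads no further rows.

Suppose first that $1\le|u|\le j_0$ and that $X_u$ has full row rank. Under $\phi$, the vector $z=X_u\theta$ is normal, with mean $\mu_u$ and precision matrix $B$, say. Put $\Omega=2\|B\|I-B$. A *sweep* draws $\omega\sim\mathcal N(\Omega z,\Omega)$ and then redraws the coordinates of $z$ independently, from the densities proportional to
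$$\tilde\xi_k(z_k)\exp\big(-\|B\|z_k^2+(\omega+B\mu_u)_kz_k\big).$$
Expanding the square shows that this is the conditional law of $z$ given $(\omega,u)$. This Gaussian decoupling is standard; see Bauerschmidt and Bodineau (2019). Each coordinate is drawn by rejection from a normal density, with acceptance probability at least $1/3$. The kernel $K_u$ makes $\lceil4M^4\rceil$ sweeps and then draws $\theta$ from $\phi$ conditioned on $X_u\theta=z$.

For all other $u$, including $u=\emptyset$, the kernel $K_u$ draws from $\bar\pi(\cdot\mid u)$ by rejection from $\phi$. The acceptance probability is at least $3^{-|u|}$.

**Algorithm 1.** Let $f$ be the probability density proportional to $e^{-|\theta|}$. At each iteration $i=1,\dots,N$, with current state $\theta$:

1. Select each index with probability $2\rho$, and keep a selected index $k$ with probability $\rho_k/(2\rho)$. Call the result $u$.
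2. With probability $1-1/n$, record $\vartheta_i=\theta$ and
$$W_i=\frac{\mathbb 1\{|\theta|\le R\}}{1-1/n}\prod_{k\in u}\frac{\xi_k(z_k)}{\tilde\xi_k(z_k)}.$$
Otherwise draw $\vartheta_i\sim f$, read all the data, and record
$$W_i=n\,\mathbb 1\{|\vartheta_i|>R\}\,\frac{\gamma(\vartheta_i)}{Z_qf(\vartheta_i)}\exp\Big(-\sum_k\tilde d_k(x_k^\top\theta)\Big).$$
3. Update $\theta$ by $K_u$.

Return $\widehat{\mathrm E}[\psi]=\sum_iW_i\psi(\vartheta_i)\big/\sum_iW_i$.

### 4.2. Exactness and computational time

**Theorem 1.** *If Part 1 of Assumption 1 holds, then $\widehat{\mathrm E}[\psi]\to\mathrm E_\pi[\psi]$ almost surely for every $\pi$-integrable $\psi$. If all of Assumption 1 holds and $b\to0$, then for large $n$:*

*(i) For $|\psi|\le1$, $\sqrt N(\widehat{\mathrm E}[\psi]-\mathrm E_\pi[\psi])$ converges as $N\to\infty$ to a centred normal law with variance at most $8\mathrm V_\pi[\psi]+n^{-10}$.*

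*(ii) An iteration reads $O(1+nb^3)$ rows on average. If $b=b_0$, it evaluates $O(1+\lambda)$ likelihood terms on average.*

*(iii) If $b\ge R\sqrt{Mp}$, all weights are nonnegative.*

The remaining work in an iteration is linear algebra with matrices of order at most $p$. Part (iii) shows what a strict bound costs in this algorithm: $b$ must grow by a factor of about $\sqrt p$.

## 5. The cost of nonnegative weights

### 5.1. Models and data

Let the prior be $\mathcal N(0,I)$, let the entries of $X$ be independent random signs, and let $h_k(z)=y_kz-A(z)$. We consider three models, each with true coefficient vector zero.

- *Poisson:* $A(z)=e^z$, with $y_k\sim\mathrm{Pois}(1)$.
- *Probit:* $A(z)=-\log\Phi(-z)$ and $y_k=0$. The binary response is absorbed into the sign of $x_k$.
- *Logistic with offset:* $A(z)=\log(1+e^{z-\beta})$ for a fixed $\beta>0$, with $y_k\sim\mathrm{Bernoulli}(A'(0))$.

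Put $w=A''(0)$ and $e_k=y_k-A'(0)$. With probability tending to one, $\max_k|e_k|\le\log n$ and $\sum_ke_k^2\le2n$. We fix any such $y$ and give it to the algorithm free of charge. We write $\pi_X$ and $L_X$ to show the dependence on $X$.

**Lemma 1.** *In each model, Assumption 1 holds with probability tending to one, for a constant $M$ that depends only on the model.*

### 5.2. Nonnegative exact methods

A method may first compute an arbitrary *summary* $\sigma(X)$ of $S$ bits. Afterwards it learns about $X$ only by reading rows, which it may choose adaptively and at random. All other computation is free.

Algorithm 1 needs only the integer arrays $\sum_kx_k$, $\sum_ky_kx_k$ and $X^\top X$, so it has $S=O(p^2\log n)$. Quadratic control variates around any other point have the same size once that point and the Taylor coefficients of each $h_k$ are rounded to $O(\log n)$ bits. For $p\ge\sqrt n$, this budget also accommodates a table of bounds or sampling probabilities for all observations.

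**Definition 2.** An *exact sampler* starts from $\theta_0$ and an auxiliary variable whose conditional law depends only on $\theta_0$ and $\sigma(X)$. It reads a set $\mathcal R$ of rows and returns $\theta_1$. For every $X$, if $\theta_0\sim\pi_X$ then $\theta_1\sim\pi_X$.

Examples are any fixed number of steps of an exact minibatch Metropolis–Hastings algorithm, a subsampled zig-zag or bouncy particle process run for a fixed time, and any perfect sampler.

**Definition 3.** A *nonnegative estimator* takes $\theta$ and a random seed $U$, reads a set $\mathcal R$ of rows, and returns $T_X(\theta,U)\ge0$. For every $X$ there is a constant $c_X\in(0,\infty)$ such that $\mathrm E[T_X(\theta,U)]=c_XL_X(\theta)$ for all $\theta$. Its *extended target* is
$$\Pi_X(d\theta,du)\propto T_X(\theta,u)\,p_\Theta(d\theta)\,p_U(du).$$

Firefly Monte Carlo has an invariant law of this form. So do the standard, correlated and block pseudo-marginal algorithms with nonnegative estimates. The constant $c_X$ need not be known.

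### 5.3. The lower bound

Put $s=S+p^2\log n$ and
$$m_*=\frac{np^2}{s}\ \ \text{(Poisson)},\qquad m_*=\frac{p^3}{s}\ \ \text{(probit)},\qquad m_*=\frac{n^2}{ps}\ \ \text{(logistic)}.$$

**Theorem 2.** *Suppose that $p/\sqrt n\to\infty$, $s=o(np)$ and $m_*/\lambda\to\infty$. In the Poisson model suppose also that $p/(\sqrt n\log n)\to\infty$. For each $\kappa\in(0,1)$ there is $c>0$ such that, for any sequence of methods, the following holds with probability tending to one over $X$.*

*(i) An exact sampler started from $\theta_0\sim\pi_X$ satisfies*
$$\Pr\Big(|\mathcal R|\le cm_*\ \text{ and }\ |\theta_1-\theta_0|^2\ge\frac{\kappa p}{nw}\Big)\le\kappa .$$

*(ii) A nonnegative estimator satisfies $\Pi_X(|\mathcal R|\le cm_*)\le\kappa$.*

Two independent posterior draws are at squared distance about $2p/(nw)$. By Part (i), an exact sampler needs order $m_*$ rows to travel any fixed fraction of that distance. By Part (ii), a chain on the extended target spends most of its time in states whose estimates each required order $m_*$ rows.

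Nonnegative importance weights do not avoid the bound. Suppose that states are drawn from another law and reweighted to $\Pi_X$ by weights $W$. The Cauchy–Schwarz inequality and Part (ii) with $\kappa=1/2$ give
$$\mathrm E|\mathcal R|\cdot\frac{\mathrm E[W^2]}{\mathrm E[W]^2}\ \ge\ \big(\mathrm E_{\Pi_X}|\mathcal R|^{1/2}\big)^2\ \ge\ cm_*/4 .$$
For Algorithm 1 with $b=b_0$, the left side is $O(\lambda)$ by Section S2.

Theorems 1 and 2 and Lemma 1 give the table in Section 1, and the following threshold.

**Corollary 1.** *Consider Poisson regression with $p=\lfloor n^a\rfloor$ and summaries of $O(p^2\log n)$ bits.*

*(i) If $0<a<1/2$, a nonnegative exact method reads $O(1+n^{3a-1/2}\log^3n)$ rows per effective draw, which is polynomially fewer than $n$.*

*(ii) If $1/2<a<1$, every method in Definitions 2 and 3 needs order $n/\log n$ rows per draw, in the sense of Theorem 2. Algorithm 1 needs $O(n^{(3a-1)/2}\log^9n)$.*

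Part (i) uses $b=R\sqrt{Mp}$ in Theorem 1, and Part (ii) uses $b=b_0$.

The reason for the threshold is as follows. A typical row has a linear predictor of order $\sqrt{p/n}$, but a row aligned with $\theta$ has one of order $p/\sqrt n$. In Poisson regression, one aligned row multiplies the likelihood at $\theta$ by about $\exp(-e^{cp/\sqrt n})$. A nonnegative method cannot withdraw mass that it has placed at $\theta$, so it must be sure that no unread row is aligned. The proof shows that a short summary cannot provide this certainty. A signed method does not need it, because it subtracts the mass when it eventually meets such a row.

## 6. Conclusions

In high-dimensional Poisson regression, subsampling with a Hessian-sized summary cannot be exact, nonnegative and polynomially faster than a full pass at once. Any two of these properties are attainable. Full-data MCMC gives up speed, and Algorithm 1 gives up nonnegativity. Algorithm 1 without its weights gives up exactness, with a total variation error smaller than any power of $n$. The soft bound of Quiroz et al. (2021) therefore achieves something that no refinement of strict bounds can.

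We do not show that $\lambda$ is optimal among signed methods, and the logarithmic factors are not optimized. Definitions 2 and 3 also exclude chains that accumulate further information about the data in their state, such as a store of future draws checked in one pass.

---

# Supplement

Inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $\mathsf N$ for the standard normal law on $\mathbb R^p$, and $B^t$ for the closed $t$-neighbourhood of a set $B$.

## S1. Properties of the posterior

### S1.1. Standard results

**(F1)** If $\theta$ has density $e^{-U}$ with $\nabla^2U\succeq\alpha I$, then $\mathrm V[\psi]\le\alpha^{-1}\mathrm E|\nabla\psi|^2$ and $\mathrm Ee^{t^\top(\theta-\mathrm E\theta)}\le e^{|t|^2/(2\alpha)}$ (Bakry et al., 2014). We call such a law $\alpha$-strongly log-concave.

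**(F2)** Under $\mathsf N$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, $\mathsf N(B)(1-\mathsf N(B^t))\le e^{-t^2/4}$ (Maurey, 1991).

**(F3)** If two laws satisfy $Q(B)\le Q'(B^t)+\epsilon$ for all closed $B$, they have a coupling whose distance exceeds $t$ with probability at most $\epsilon$ (Strassen, 1965).

**(F4)** The singular values of an $l\times j$ matrix of independent signs, $j\le l$, lie within $C(\sqrt j+t)$ of $\sqrt l$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1).

Call $Y\in\mathbb R^j$ $v$-*subgaussian* if $\mathrm Ee^{t^\top Y}\le e^{v|t|^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,I/(2v))$ gives
$$\mathrm Ee^{|Y|^2/(4v)}\le2^{j/2}. \tag{S1}$$

### S1.2. Tails

Under Assumption 1, (3.1) shows that the Hessian of $\sum_k\tilde d_k(z_k)$ has norm at most $Cbn$. Hence $\bar\pi(\theta)$ is $n/(2M)$-strongly log-concave when $b\to0$.

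**Lemma S1.** *Suppose that Parts 1–3 of Assumption 1 hold and $b\to0$.*

*(i) If $|\theta|\le R$, fewer than $j_0$ indices have $|z_k|>b_0$.*

*(ii) The quantities $\pi(|\theta|>R)$, $\bar\pi(|\theta|>R)$ and $\int_{|\theta|>R}\pi^2/f$ are at most $e^{-cp\log^2n}$.*

*Proof.* If $j_0$ such indices existed, Part 3 would give $j_0b_0^2\le MpR^2$, which is false. This proves (i).

Concavity gives $d_k(z)\le Mz^2/2$ for all $z$, and $|d_k(z)|\le M|z|^3$ on $[-1,1]$. By (i) and Parts 2 and 3,
$$\sum_kd_k(z_k)\le M^2(b_0n+p)|\theta|^2=o(n)|\theta|^2\qquad(|\theta|\le R).$$
Thus $\log\gamma\le-nR^2/(4M)$ on the sphere $|\theta|=R$. Since $\log\gamma$ is concave and vanishes at zero, $\log\gamma(\theta)\le-nR|\theta|/(4M)$ for $|\theta|\ge R$.

We have $\log\gamma\ge-1$ on $|\theta|\le1/n$, so $\int\gamma\ge n^{-Cp}$. Also $f(\theta)\ge n^{-Cp}e^{-|\theta|}$. As $nR^2=p\log^2n$, it follows that $\pi/f\le e^{-cp\log^2n}$ on $|\theta|>R$. Integrating against $f$ and against $\pi$ gives two of the bounds. The same argument applies to $\bar\pi$, using (3.1). ∎

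### S1.3. Typical datasets

In the models of Section 5, $g=\sum_ke_kx_k$ and $H=wX^\top X+I$. Define
$$\hat\theta=\frac{g}{nw},\qquad\Gamma=\mathcal N\Big(\hat\theta,\frac{I}{nw}\Big),\qquad G=\{\theta:|\theta|\le R,\ \max_k|z_k|\le b_0/4\}.$$
The next lemma contains Lemma 1. We call $X$ *typical* if its conclusions hold.

**Lemma S2.** *With probability tending to one, Assumption 1 holds, $\max_k|x_k^\top\hat\theta|\le b_0/8$, $\pi(G)\ge1-1/n$, and*
$$\pi(B\cap G)\le2e^{C\lambda}\,\Gamma(B)\quad\text{for all Borel sets }B. \tag{S2}$$

*Proof.* Part 1 is immediate. With probability tending to one, (F4) gives $\|X^\top X-nI\|\le C\sqrt{np}$. The coordinates of $g$ are independent and $2n$-subgaussian, so $|g|^2\le3np$ with probability tending to one. This gives Part 2. Part 3 follows from (F4) with $t=c\sqrt p$ and a union bound over $e^{o(p)}$ sets.

The variable $x_k^\top\hat\theta-e_kp/(nw)$ is $Cp/n$-subgaussian, as is seen by conditioning on $x_k$. A union bound gives the claim about $\hat\theta$. Normal tail bounds then give $\Gamma(G)\ge1/2$.

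Let $\pi_k$ be the posterior without observation $k$, conditioned on $|\theta|\le R$. It is independent of $x_k$. For fixed $\theta$ in this ball, $z_k$ is $R^2$-subgaussian, and $|e_k|R\to0$. By the Cauchy–Schwarz inequality,
$$\int(1+e^{e_kz_k})\,\mathbb 1\{|z_k|>b_0/4\}\,d\pi_k$$
has expectation at most $Ce^{-c\log^4n}$. With probability tending to one it is therefore at most $n^{-3}$ for all $k$.

Observation $k$ reweights $\pi_k$ by $e^{h_k(z_k)-h_k(0)}$. This factor is at most $e^{e_kz_k}$ everywhere, and at least $1/2$ when $|z_k|\le b_0/4$. Hence
$$\pi\big(|z_k|>b_0/4\ \big|\ |\theta|\le R\big)\le3n^{-3}.$$
Summing over $k$ and using Lemma S1 gives $\pi(G)\ge1-1/n$, and so Part 4.

Finally, on $G$,
$$\big|\log\gamma(\theta)-g^\top\theta+nw|\theta|^2/2\big|\le C\sqrt{np}\,R^2+Mnb_0^3\le C\lambda .$$
Thus $\pi(\cdot\mid G)\le e^{C\lambda}\Gamma(\cdot\mid G)$, which implies (S2). ∎

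## S2. Proof of Theorem 1

### S2.1. Exactness and cost

Each $K_u$ preserves $\bar\pi(\cdot\mid u)$, so the chain preserves $\bar\pi$. From any state, $u=\emptyset$ has probability at least $(1-2\rho)^n$, and $\theta$ is then redrawn from $\phi$. The chain, together with its recorded output, is therefore uniformly ergodic. It satisfies the ergodic theorem, and the central limit theorem for square-integrable functions.

Put $Z=\int\gamma$ and $\bar Z=Z_q\mathrm E_\phi[e^{\sum_k\tilde d_k}]$. In stationarity, summing over $u$ shows that the first branch of Step 2 contributes $\bar Z^{-1}\int_{|\theta|\le R}\psi\gamma$ to $\mathrm E[W\psi(\vartheta)]$. Since $\mathrm E_{\bar\pi}[e^{-\sum_k\tilde d_k}]=Z_q/\bar Z$, the second contributes $\bar Z^{-1}\int_{|\theta|>R}\psi\gamma$. Both converge absolutely, because in the first branch $W$ and $\bar\pi/\pi$ are bounded on the ball. Thus
$$\mathrm E[W\psi(\vartheta)]=(Z/\bar Z)\,\mathrm E_\pi[\psi],$$
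which proves consistency.

An iteration reads at most $2\rho n+1$ rows on average. The sweeps evaluate $O(|u|)$ terms on average. If $b=b_0$, then $\rho n=o(j_0)$, and the rejection branch of $K_u$ has expected cost at most
$$\sum_{j>j_0}j\,3^j\binom nj(2\rho)^j\le\sum_{j>j_0}j\,(6e\rho n/j)^j=o(1).$$
This proves (ii). If $b\ge R\sqrt{Mp}$, then $|z_k|\le b$ throughout the ball, so $\xi_k=\tilde\xi_k$ there. This proves (iii).

### S2.2. Mixing

For a Gaussian auxiliary variable, the next bound is familiar from the proximal sampler (Chen et al., 2022).

**Lemma S3.** *Let $\theta$ be $\alpha$-strongly log-concave. Let the law of $u$ given $\theta$ be a smooth positive family on a finite set, or a normal family with linear mean and fixed covariance. If its Fisher information has norm at most $\mathcal I$ everywhere, then*
$$\mathrm V\big[\mathrm E[\psi(\theta)\mid u]\big]\le\frac{\mathcal I}{\alpha+\mathcal I}\,\mathrm V[\psi].$$

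*Proof.* For bounded $v(u)$, put $\bar v(\theta)=\mathrm E[v\mid\theta]$. Its gradient is the conditional covariance of $v$ with the score, so $|\nabla\bar v|^2\le\mathcal I\,\mathrm V[v\mid\theta]$. By (F1),
$$\mathrm V[\bar v]\le(\mathcal I/\alpha)(\mathrm V[v]-\mathrm V[\bar v]).$$
On centred functions the map $v\mapsto\bar v$ thus has squared norm at most $\mathcal I/(\alpha+\mathcal I)$, and so does its adjoint. ∎

Let $1\le|u|\le j_0$. The eigenvalues of $B=(X_uH^{-1}X_u^\top)^{-1}$ lie in $[n/(M^2p),M^2n/p]$. By (3.1), $|(\log\tilde\xi_k)''|\le C/b^2=o(n/p)$. Hence $z$ given $u$ is $n/(2M^2p)$-strongly log-concave.

The Fisher information of $\omega$ about $z$ is $\Omega$, whose norm is at most $2M^2n/p$. By Lemma S3, a sweep is a positive self-adjoint operator of norm at most $4M^4/(1+4M^4)$ on centred functions. It follows that every $K_u$ is positive and self-adjoint, with norm at most $1/2$ on centred functions.

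The Fisher information of $u$ about $\theta$ is
$$\sum_k\frac{(\partial\rho_k/\partial z_k)^2}{\rho_k(1-\rho_k)}\,x_kx_k^\top\preceq C\frac{b^4}{\rho}X^\top X\preceq Cbn\,I .$$
The transition operator $P$ of the $\theta$ chain is positive and self-adjoint. For centred $\psi$, Lemma S3 gives
$$\langle\psi,P\psi\rangle\le\tfrac12\mathrm V[\psi]+\tfrac12\mathrm V\big[\mathrm E[\psi\mid u]\big]\le\tfrac23\mathrm V[\psi]. \tag{S3}$$

### S2.3. The weights

We first locate the means of the $z_k$ under $\bar\pi$. Let $z_*=\max_k|z_k|$ and $v=2M^2p/n$. The function $z_*$ is $\sqrt{Mp}$-Lipschitz, so $\mathrm V_{\bar\pi}[z_*]\le v$.

Put $a=\bar\pi(z_*\le b)>0$. On this set $\bar\pi$ is proportional to $\pi$, so Part 4 gives $\bar\pi(z_*\le b/4)\ge a/2$. Let $\psi_*$ be $(b-z_*)/(3b/4)$ truncated to $[0,1]$. Then $\mathrm E\psi_*^2\ge a/2$ and $(\mathrm E\psi_*)^2\le a\,\mathrm E\psi_*^2$. By (F1),
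$$(1-a)a/2\le\mathrm V[\psi_*]\le2av/b^2 .$$
Thus $a\to1$ and $\bar\pi(z_*\le b/4)\ge1/3$. Chebyshev's inequality gives
$$|\mathrm E_{\bar\pi}z_k|\le\mathrm E_{\bar\pi}z_*\le b/4+\sqrt{3v}\le b/2 .$$

Let $W_0=\mathbb 1\{|\theta|\le R\}\prod_{k\in u}\xi_k/\tilde\xi_k$ and $\mathcal V=\{k:|z_k|>b\}$. Since $|\xi_k|\le e^{Mz_k^2/2}/\rho$ and $4/\rho^2\le n^3$,
$$\max(1,W_0^2)\le\prod_{k\in\mathcal V}n^3e^{Mz_k^2}.$$
Fix $I$ with $1\le|I|=j\le j_0$. By (F1), $Y=X_I(\theta-\mathrm E_{\bar\pi}\theta)$ is $v$-subgaussian. On $\{\mathcal V=I\}$ we have $|Y_k|\ge|z_k|/2\ge b/2$ for $k\in I$. Using $4M\le1/(8v)$ and (S1),
$$\mathrm E[\max(1,W_0^2);\mathcal V=I]\le n^{3j}\,\mathrm E\big[e^{4M|Y|^2};|Y|^2\ge jb^2/4\big]\le\big(\sqrt2\,n^3e^{-b^2/(32v)}\big)^j .$$
There are at most $n^j$ such sets, and $b^2/v\ge c\log^6n$, so the sum over $I$ is negligible.

By Lemma S1, the event $\{|\theta|\le R,\ \mathcal V=\emptyset\}$ therefore carries all but a negligible part of $\bar\pi$ and of $\mathrm E[W_0^2]$. On this event $W_0=1$. Since $\mathrm E[W_0]=\pi(|\theta|\le R)Z/\bar Z$, the difference $Z/\bar Z-1$ is negligible. On the same event $\bar\pi=(Z/\bar Z)\pi$, so the total variation distance between $\bar\pi$ and $\pi$ is negligible too.

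The second branch of Step 2 contributes to $\mathrm E[W^2]$ the amount
$$n\Big(\frac Z{\bar Z}\Big)^2\,\mathrm E_\phi\big[e^{\sum_k\tilde d_k}\big]\,\mathrm E_\phi\big[e^{-\sum_k\tilde d_k}\big]\int_{|\theta|>R}\frac{\pi^2}{f}.$$
As $|\sum_k\tilde d_k|\le Cbn|\theta|^2$ and $b\to0$, Part 2 bounds each Gaussian expectation by $e^p$. The contribution is negligible by Lemma S1. In particular, $\mathrm E[W]$ and $\mathrm E[W^2]$ tend to one.

Finally, put $F_i=W_i(\psi(\vartheta_i)-\mathrm E_\pi[\psi])$ with $|\psi|\le1$. We have shown that $\mathrm E[F_i^2]\le(1+o(1))\mathrm V_\pi[\psi]$, up to a negligible term. The variable $F_i$ is centred and depends on the past only through the current $\theta$. By (S3), its covariance at lag $l\ge1$ is at most $(2/3)^{l-1}\mathrm E[F_i^2]$. The asymptotic variance of $\widehat{\mathrm E}[\psi]$ is thus at most $7\mathrm E[F_i^2]/\mathrm E[W]^2$, which proves (i). ∎

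## S3. Proof of Theorem 2

We treat both parts through a triple $(\theta_0,\theta_1,\mathcal R)$. For a sampler, this is the triple of Definition 2 with $\theta_0\sim\pi_X$. For an estimator, draw $(\theta_1,U)\sim\Pi_X$, let $\mathcal R$ be the rows that it reads, and draw $\theta_0\sim\pi_X$ independently. In both cases $\theta_0$ and $\theta_1$ have law $\pi_X$. Write
$$\delta_i=\sqrt{nw}\,(\theta_i-\hat\theta).$$

It suffices to prove the inequality in Part (i) for this triple and every $\kappa$. Indeed, every ball of radius $\sqrt{\kappa p}$ has $\mathsf N$-measure at most $e^{-cp}$, and $\lambda=o(p)$. So in the estimator case Lemma S2 gives $|\delta_1-\delta_0|^2\ge\kappa p$ with probability tending to one. Part (ii) then follows on replacing $\kappa$ by $\kappa/2$.

### S3.1. The inequality forced by nonnegativity

Let $C_X=\int T_X\,dp_\Theta\,dp_U$ for an estimator, and $C_X=1$ for a sampler.

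**Lemma S4.** *Suppose that $X'$ agrees with $X$ outside a set $J$ of rows, that $\sigma(X')=\sigma(X)$, and that $C_{X'}\le C_X$. Put $\Delta=\log L_{X'}-\log L_X$. Then the triple generated under $X$ satisfies, almost surely,*
$$\mathrm E\big[e^{\Delta(\theta_0)-\Delta(\theta_1)}\,\mathbb 1\{\mathcal R\cap J=\emptyset\}\ \big|\ \theta_1\big]\le1. \tag{S4}$$

*Proof.* A run that avoids $J$ is identical under $X$ and $X'$. All other runs contribute nonnegative mass, and we discard them. For a sampler this gives, for every Borel set $B$,
$$\pi_{X'}(B)\ge\mathrm E\Big[\frac{d\pi_{X'}}{d\pi_X}(\theta_0);\ \theta_1\in B,\ \mathcal R\cap J=\emptyset\Big].$$
For an estimator it gives
$$\pi_{X'}(B)\ge\frac{C_X}{C_{X'}}\Pr(\theta_1\in B,\ \mathcal R\cap J=\emptyset).$$
Now substitute $d\pi_{X'}/d\pi_X=e^\Delta/\mathrm E[e^{\Delta(\theta_0)}]$. In the second case, also use $C_X\ge C_{X'}$ and the independence of $\theta_0$. ∎

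### S3.2. Choice of parameters

In all three models the $d_k$ equal a single function $d$, with
$$d'(z)=-\int_0^z(A''(t)-w)\,dt .$$
The function $A''$ is strictly increasing on $\mathbb R$ in the Poisson and probit models, and on $(-\infty,\beta]$ in the logistic model. For probit it increases from $0$ to $1$ (Sampford, 1953). Hence $d$ is strictly decreasing on these ranges.

Fix a small $\tau>0$, depending on $\kappa$ and the model as required in Lemma S6. For a correlation $\varepsilon$ and a group size $r$, define
$$\nu=\varepsilon^2p,\qquad\zeta=\frac{c_0\,\varepsilon p}{\sqrt{nw}},\qquad D=r\big[d((1-\kappa/3)\zeta)-d((1-\kappa/6)\zeta)\big],$$
where $c_0=2\Phi'(0)$. We choose $\varepsilon$ and $r$ as follows.

- *Poisson:* $r=1$, and $\varepsilon$ is a small constant depending on $\tau$. Then $\nu\asymp p$, $\zeta/\log n\to\infty$ and $D\ge e^{5\zeta/6}/2$.
- *Probit:* the same choice. Since $d(z)\sim-(1-w)z^2/2$ as $z\to\infty$, we have $D\asymp\zeta^2\asymp p^2/n$.
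- *Logistic:* $\varepsilon\asymp\sqrt n/p$ is chosen so that $\zeta=\beta/2$, and $r$ is a large constant. Then $\nu\asymp n/p$ and $D\asymp1$.

In each case $D\ge10\log(64/\kappa)$, $r\varepsilon^2\le1/2$, and $d$ decreases on $(-\infty,2\zeta]$. Also $\lambda=o(\nu)$; in the logistic model this follows from $m_*\le n/p$.

The set $J$ will have $rK$ rows, where $K=\lceil C_2s/\nu\rceil$ and the constant $C_2$ is chosen last. For any value of $C_2$, the hypotheses give
$$m_*\asymp\frac{n\min(D,\nu)}{|J|},\qquad m_*=o(n),\qquad|J|=o(n),\qquad|J|\,b_0^3=o(D). \tag{S5}$$

### S3.3. Ordinary rows and planted rows

Let $\bar d(z)=\sup\{|d(t)|:|t|\le|z|+b_0\}$. The *load* of a collection of rows at $\delta$ is the sum of $\bar d(x^\top\delta/\sqrt{nw})$ over its rows $x$.

**Lemma S5.** *There is $c_1\in(0,1)$, not depending on $C_2$, with the following property. For each $\delta$ with $|\delta|^2\le2p$, the load of $rK$ independent uniform rows exceeds $D/10$ with probability at most $e^{-2c_1\nu}$.*

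*Proof.* The variables $z_j=x_j^\top\delta/\sqrt{nw}$ are independent and $v$-subgaussian with $v=2p/(nw)$, and $\zeta^2/v\asymp\nu$.

In the Poisson model, all $|z_j|\le\zeta/2$ except with probability $2ne^{-\zeta^2/(8v)}$. The load is then at most $ne^{\zeta/2+1}\le D/10$.

In the other two models $|d(t)|\le C\min(|t|^3,t^2)$, so $\bar d(z)\le Cb_0^3+Cz^2\mathbb 1\{|z|>b_0\}$. By (S5), the first terms sum to $o(D)$. By (S1),
$$\mathrm E\exp\big(z_j^2\mathbb 1\{|z_j|>b_0\}/(8v)\big)\le1+\sqrt2\,e^{-b_0^2/(8v)}\le1+1/n .$$
Markov's inequality bounds the required probability by $e^{1-cD/v}$, and $D\ge c\zeta^2$. ∎

Call a collection of rows *tame* if the set of $\delta$ with $|\delta|^2\le2p$ and load above $D/10$ has $\mathsf N$-measure at most $e^{-c_1\nu}$. Every subcollection of a tame collection is tame. By Fubini's theorem and Markov's inequality, $X_J$ is tame except with probability $e^{-c_1\nu}$.

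Fix $\eta=\min(\tau^2/16,\,c_1/4)$. For typical $X$, let $\mathcal E$ be the event that $|\delta_1-\delta_0|^2\ge\kappa p$ and that, for $i=0,1$,
$$\theta_i\in G,\qquad\big||\delta_i|^2-p\big|\le\tau p,\qquad|\delta_i^\top\hat\theta|\le\tau p/\sqrt{nw}. \tag{S6}$$
Since $|\hat\theta|\le C\sqrt{p/n}$, the last two conditions fail under $\Gamma$ with probability at most $e^{-cp}$. By Lemma S2, (S6) holds with probability tending to one. It implies $|\theta_i|\le C\sqrt{p/n}$, with $C$ depending only on the model.

The next lemma constructs rows that are exactly uniform, yet penalize $\theta_1$ more than $\theta_0$.

**Lemma S6.** *Let $Q$ be a law for $(\theta_0,\theta_1)$, concentrated on $\mathcal E$, under which the law of $\delta_1$ is at most $e^{2\eta p}\mathsf N$. It can be coupled with $r$ independent uniform rows $x'_1,\dots,x'_r$ so that $\theta_0$ is conditionally independent of the rows given $\theta_1$, and*
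$$\sum_{j=1}^r\big[d(x_j'^\top\theta_0)-d(x_j'^\top\theta_1)\big]\ge D \tag{S7}$$
*except with probability $e^{-c\nu}$.*

*Proof.* If $Q(\delta_1\in B)>e^{-\eta p}$, then $\mathsf N(B)>e^{-3\eta p}$, and (F2) gives $\mathsf N(B^{\tau\sqrt p})\ge1-e^{-\eta p}$. By (F3), we can couple $\delta_1$ with $V\sim\mathsf N$ so that $|V-\delta_1|\le\tau\sqrt p$ except with probability $e^{-\eta p}$. Draw $\theta_0$ from $Q(\cdot\mid\theta_1)$, independently of $V$.

Independently for each coordinate $l$, draw $(\omega_{1l},\dots,\omega_{rl})\sim\mathcal N(0,I_r-\varepsilon^2\mathbf 1\mathbf 1^\top)$ and set
$$x'_{jl}=\operatorname{sign}(\varepsilon V_l+\omega_{jl}).$$
The variables $\varepsilon V_l+\omega_{jl}$ are independent standard normals, so the rows are independent and uniform.

Given $(\theta_0,\theta_1,V)$, the entries of a single row are independent, with means
$$2\Phi\big(\varepsilon V_l/\sqrt{1-\varepsilon^2}\big)-1=c_0\varepsilon V_l+\mu(V_l).$$
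This defines a function $\mu$ that is $\varepsilon$-Lipschitz and satisfies $|\mu(t)|\le C\varepsilon^3(|t|+|t|^3)$. For $\varepsilon$ small, (F2) shows that the vector $\mu(V)$ has norm at most $2\tau\varepsilon\sqrt p$, except with probability $e^{-\tau^2p/2}$.

By Hoeffding's inequality, $x_j'^\top\theta_i$ is within $\tau\zeta$ of its conditional mean, except with probability $2\exp(-\tau^2\zeta^2/(2|\theta_i|^2))\le e^{-c\nu}$. Combining these three estimates with (S6),
$$\big|x_j'^\top\theta_i-\zeta\,\delta_1^\top\delta_i/p\big|\le C\tau\zeta\qquad(i=0,1;\ j\le r),$$
where $C$ depends only on the model. On $\mathcal E$ we have $\delta_1^\top\delta_0\le(1+\tau-\kappa/2)p$. For $\tau$ small enough, therefore,
$$x_j'^\top\theta_0\le(1-\kappa/3)\zeta,\qquad(1-\kappa/6)\zeta\le x_j'^\top\theta_1\le2\zeta .$$
The monotonicity of $d$ gives (S7). ∎

### S3.4. Many datasets share a summary

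The triple $(\sigma,g,H)$ takes at most $e^{(C_1-1)s}$ values, for an absolute constant $C_1$. Given $X$ and $J$, let $\mathcal F(X,J)$ be the set of typical $X'$ such that

- $X'$ agrees with $X$ outside $J$, and $X'_J$ is tame;
- $X'$ has the same $(\sigma,g,H)$ as $X$, and $C_{X'}\le C_X$.

Call $(X,J)$ *good* if $X$ is typical, $X_J$ is tame, and $|\mathcal F(X,J)|\ge N_0$, where $N_0=e^{-C_1s}2^{p|J|}$.

Fix $J$, the rows outside $J$, and a value of $(\sigma,g,H)$. Among the corresponding typical $X$ with $X_J$ tame, fewer than $N_0$ have $|\mathcal F(X,J)|<N_0$. This is because, of those that do, the one with the largest $C_X$ has all of them in its family. Summing over the values of the triple,
$$\Pr\big(X\text{ is typical and }(X,J)\text{ is not good}\big)\le e^{-c_1\nu}+e^{-s}\le2e^{-c_1\nu}. \tag{S8}$$

Put $t=\eta\min(D,\nu)$ and $\alpha=(\kappa/4)e^{-t}$.

**Lemma S7.** *For a large enough constant $C_2$, every good pair $(X,J)$ satisfies $\Pr(\mathcal E,\ \mathcal R\cap J=\emptyset)<\alpha$.*

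*Proof.* Suppose not, and let $E=\mathcal E\cap\{\mathcal R\cap J=\emptyset\}$. The event $E\cap\{\Pr(E\mid\theta_1)\ge\alpha/2\}$ has probability at least $\alpha/2$. Let $Q$ be the law of $(\theta_0,\theta_1)$ conditioned on it.

By (S2) and $\lambda=o(\nu)$, the laws of $\delta_0$ and $\delta_1$ under $Q$ are at most $e^{2\eta\nu}\mathsf N$. The family $\mathcal F=\mathcal F(X,J)$ is finite, so Lemma S4 gives, for $Q$-almost every $\theta_1$,
$$\mathrm E_Q\big[e^{\Delta(\theta_0)-\Delta(\theta_1)}\mid\theta_1\big]\le2/\alpha\quad\text{for all }X'\in\mathcal F. \tag{S9}$$

Take $K$ independent copies of the coupling in Lemma S6. Copy $k$ consists of a pair $(\theta_0^k,\theta_1^k)$ and a group of $r$ rows. Form $X'$ by placing these $rK$ rows in positions $J$ of $X$. Then $X'_J$ is uniform, so $\Pr(X'\in\mathcal F)\ge e^{-C_1s}$. An index $k$ can fail in four ways.

(a) Inequality (S7) fails for copy $k$.

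(b) The rows of groups $1,\dots,k-1$ are tame, but their load at $\delta_0^k$ or $\delta_1^k$ exceeds $D/10$.

(c) The same happens for groups $k+1,\dots,K$.

(d) $\Delta(\theta_0^k)-\Delta(\theta_1^k)>\log(16/\alpha)$.

Failures of type (a) are independent, each with probability at most $e^{-c\nu}$. Given the earlier copies, a failure of type (b) has probability at most $2e^{2\eta\nu-c_1\nu}$. The same bound holds for type (c), given the later copies. All three bounds are at most $e^{-c_2\nu}$, for a constant $c_2>0$ that does not depend on $C_2$.

Expose the copies in increasing order for (a) and (b), and in decreasing order for (c). A union bound over sets of indices shows that one of these three types occurs at least $K/4$ times with probability at most
$$3\cdot2^Ke^{-c_2\nu K/4}<\tfrac12e^{-C_1s},$$
where we take $C_2=8C_1/c_2$ and use $K=o(s)$.

For type (d), condition on all the rows and all the $\theta_1^k$, with $X'\in\mathcal F$. Each $\theta_0^k$ still has law $Q(\cdot\mid\theta_1^k)$. By (S9) and Markov's inequality, each index fails with conditional probability at most $1/8$. So fewer than $K/4$ fail, with conditional probability at least $1/2$. The event that $X'\in\mathcal F$ and type (d) occurs fewer than $K/4$ times thus has probability at least $\frac12e^{-C_1s}$.

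Consequently there is an outcome in which $X'\in\mathcal F$ and some index $k$ has no failure. Since $X'$ and $X$ share $g$ and $H$,
$$\Delta(\theta)=\sum_{j\in J}\big[d(x_j'^\top\theta)-d(x_j^\top\theta)\big].$$
We bound the contributions to $\Delta(\theta_0^k)-\Delta(\theta_1^k)$.

- Group $k$ contributes at least $D$, by (S7).
- The matrix $X'$ is typical with the same $\hat\theta$, so $|d(x_j'^\top\theta_i^k)|\le\bar d(x_j'^\top\delta_i^k/\sqrt{nw})$. As $X'_J$ is tame and neither (b) nor (c) occurs, the other groups contribute at least $-4D/10$.
- Both $\theta_i^k$ lie in the set $G$ defined by $X$. The original rows therefore contribute at least $-C|J|b_0^3=-o(D)$, by (S5).

Hence $\Delta(\theta_0^k)-\Delta(\theta_1^k)\ge D/2$. But
$$\log(16/\alpha)=\log(64/\kappa)+t\le D/10+D/4,$$
so index $k$ fails in way (d). This is a contradiction. ∎

### S3.5. Completion of the proof

Let $m=tn/(4rK)$. By (S5), $m\ge cm_*$ and $m=o(n)$. Suppose that $X$ is typical and that
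$$\Pr\big(|\mathcal R|\le m,\ |\delta_1-\delta_0|^2\ge\kappa p\big)>\kappa. \tag{S10}$$
Then $\Pr(\mathcal E,\ |\mathcal R|\le m)\ge\kappa/2$.

Choose $J$ uniformly among the sets of $rK$ rows, independently of everything else. It misses any given set of at most $m$ rows with probability at least $(1-2m/n)^{rK}\ge e^{-t}$. The average over $J$ of $\Pr(\mathcal E,\ \mathcal R\cap J=\emptyset)$ is therefore at least $2\alpha$.

By Lemma S7, $(X,J)$ must fail to be good for at least a fraction $\alpha$ of the sets $J$. Averaging (S8) over $J$ shows that the typical $X$ satisfying (S10) have total probability at most
$$2e^{-c_1\nu}/\alpha\le(8/\kappa)\,e^{-3c_1\nu/4}\to0 .$$
By Lemma S2, $X$ is typical with probability tending to one, which completes the proof. ∎
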